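# The most significant window in the heteroscedasticity test of high-frequency data with jumps or microstructure noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we ask what the heteroscedasticity test of Liu, Liu and Zhang (2020) reports when its window is chosen to make the outcome as significant as possible. For $n$ returns with constant volatility, we find the joint limit law of the largest statistic over all windows and of the window attaining it. The maximum is $\sqrt{\frac13\log n}+\sqrt{\frac23\log\log n}+o_p(1)$, with Gumbel fluctuations. The logarithm of the maximizing window is centred at $\log\sqrt n$ and has an independent Laplace limit. Jumps of finite activity leave this law unchanged. Under microstructure noise, a search over the pre-averaging window has a different limit, the maximum of a Gaussian process. Its centring is the ground state of a three-level generalized random energy model and, for the usual weight function, has two phase transitions. In each setting we obtain critical values that remain valid after the search.

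## 1. Introduction

Logarithmic asset prices are commonly modelled as Itô semi-martingales, and a first question about their volatility is whether it stays constant within a day. Tests of this and related hypotheses were developed by Dette, Podolskij and Vetter (2006) and Christensen, Hounyo and Podolskij (2018), among others. Liu, Liu and Zhang (2020), hereafter LLZ, cut the $n$ returns into disjoint blocks of length $k$ and add up the squared gaps between local and global volatility estimates. They handle jumps by thresholding, and noise by pre-averaging over disjoint windows of length $p$.

The theory in LLZ concerns one deterministic sequence of windows. In their application they take $k=\lfloor\theta\sqrt n\rfloor$ and plot the share of rejected days against $\theta$, and against the corresponding constant in $p$. Such plots average over days. We ask what happens on a single day: if the volatility is constant and every window is tried, how large is the best statistic, and which window produces it?

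Several maxima have been studied in volatility testing. Bibinger, Jirak and Vetter (2017) maximize over time for one block length, and Bull (2017) maximizes over wavelet coefficients. Brutsche and Riepl (2026) maximize kernel statistics, linear in the squared returns, over locations and bandwidths. Closest to our question is the work of Armstrong and Kolesár (2018) on bandwidth snooping. Their statistics are approximated by a continuous stationary Gaussian process in the log-bandwidth, so a search over a polynomial range costs a term of order $\sqrt{\log\log n}$, as in Darling and Erdős (1956).

That theory does not apply to disjoint blocks, because a small change of the window moves the later block boundaries a long way. We split each statistic into a smooth part and a part that depends on the boundaries. The maximum of the second part is large but almost deterministic, so the first part supplies the limit law. This mechanism is familiar from Mittal and Ylvisaker (1975). Here it singles out the scale $\sqrt n$, which is the scale LLZ use in practice. With pre-averaging there are two nested grids, and the boundary part has the tree structure of the generalized random energy model of Derrida (1985). We know of no earlier limit law for either search.

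Section 2 states the results for the three settings of LLZ. Section 3 evaluates the constants for the usual pre-averaging weight, and Section 4 concludes. All proofs are in the Appendix.

## 2. Theoretical results

Processes are observed at the times $i/n$ in $[0,1]$, and $\Delta_i^nX=X_{i/n}-X_{(i-1)/n}$. The three statistics of LLZ have a common form. Given $\nu\ge1$ and nonnegative numbers $y_1,\dots,y_{\lfloor\nu\rfloor}$, put

$$
T(y;\nu,k)=\sqrt{\frac{k}{2\nu}}\sum_{j=1}^{\lfloor \nu/k\rfloor}\Big\{\frac k2\Big(\frac{\bar y_j}{\hat y}-1\Big)^2-1\Big\},\qquad
\bar y_j=\frac1k\sum_{i=(j-1)k+1}^{jk}y_i,\quad \hat y=\frac1\nu\sum_i y_i. \tag{1}
$$

Here $\bar y_j$ plays the role of spot volatility and $\hat y$ that of integrated volatility. Rescaling the $y_i$ does not change (1). We also write

$$
L=\tfrac12\log n,\qquad a=\sqrt{\log L},\qquad \kappa(x)=\sqrt x\,(1-x/3),\quad 0<x\le1.
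$$

### 2.1. Continuous semi-martingale

Let

$$
X_t=X_0+\int_0^tb_s\,ds+\int_0^t\sigma_s\,dB_s, \tag{2}
$$

where $b$ is progressively measurable and locally bounded, and $\sigma$ is a positive continuous Itô semi-martingale. Let $\Omega^c$ be the event that $\sigma$ is constant on $[0,1]$, and $\Omega^v$ its complement. "On $\Omega^c$" means under $P(\cdot\mid\Omega^c)$. Events on which we condition are assumed to have positive probability.

The first statistic of LLZ is $\mathcal T^n(k)=T(y;n,k)$ with $y_i=n(\Delta_i^nX)^2$. Define

$$
M_n=\max_{1\le k\le n}\mathcal T^n(k),
$$

and let $\hat k_n$ be the smallest maximizer.

**Theorem 1.** *Let $X$ be as in (2).*

1. *On $\Omega^c$, we have $M_n=\sqrt{\frac13\log n}+\sqrt{\frac23\log\log n}+o_p(1)$ and $\hat k_n=n^{1/2+o_p(1)}$.*

2. *On $\Omega^c$,*
$$
\Big(a\big(\sqrt{3/2}\,M_n-\sqrt L-a\big)+\log\frac{\pi a}{\sqrt3},\ \ \frac{a}{2\sqrt L}\log\frac{\hat k_n}{\sqrt n}\Big)\to^d(\mathcal G,\mathcal L). \tag{3}
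$$
*The limits are independent, $P(\mathcal G\le x)=\exp(-e^{-x})$, and $\mathcal L$ has density $\frac12e^{-|y|}$.*

3. *Let $q_{n,\alpha}$ be the $(1-\alpha)$-quantile of $M_n$ when $X$ is a standard Brownian motion, where $0<\alpha<1$. Then*
$$
P(M_n>q_{n,\alpha}\mid\Omega^c)\to\alpha,\qquad P(M_n>q_{n,\alpha}\mid\Omega^v)\to1.
$$

The form of (3) can be explained informally. The leading term of $\mathcal T^n(k)$ sums products of centred squared returns that share a block. Averaging it over all shifts of the block grid gives a smooth part, close to $\sqrt{2/3}\,U(t)$ at $t=\log(k/\sqrt n)$. Here $U$ is a stationary Gaussian process with covariance $\frac32\kappa(e^{-|t|})$. The variance $2/3$ and this correlation are those of overlapping batch means (Meketon and Schmeiser, 1984; Pedrosa and Schmeiser, 1993).

The remainder has variance $1/3$. Two grids with windows near $k$ fall out of step once the windows differ by about $k^2/n$, and distinct windows differ by at least one. So there are about $\min(k,n/k)$ independent copies of the remainder at scale $k$, and

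$$
\sqrt{3/2}\,M_n\approx\max_t\big\{\sqrt{L-|t|}+U(t)\big\}.
$$

The corner at $t=0$ produces the Laplace law.

**Remark 1.** The smallest nominal $p$-value over all windows is $n^{-1/6+o_p(1)}$. Since the normalizations in (3) are logarithmic, part 3 uses a quantile that can be simulated for the given $n$.

### 2.2. Finite activity jump

Now we observe $Y=X+J$, where $J$ is a pure jump process with finitely many jumps. Following Mancini (2009) and LLZ, take a positive threshold function with $r(x)\to0$ and $x\log(1/x)/r(x)\to0$ as $x\to0$. Let $\mathcal T^{n,Thr}(k)=T(y;n,k)$ with

$$
y_i=n(\Delta_i^nY)^2\,\mathbf 1\{(\Delta_i^nY)^2\le r(1/n)\}.
$$

**Theorem 2.** *Let $X$, $J$ and $r$ be as above.*

1. *On $\Omega^c$, $\max_{1\le k\le n}|\mathcal T^{n,Thr}(k)-\mathcal T^n(k)|=O_p(n^{-1/2+\iota})$ for every $\iota>0$.*

2. *All conclusions of Theorem 1 hold for the maximum and the maximizer of $\mathcal T^{n,Thr}$, with the same $q_{n,\alpha}$.*

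### 2.3. Market microstructure noise

Finally, we observe $Z_{i/n}=X_{i/n}+\epsilon_{i/n}$.

**Assumption 1.** The noise variables are i.i.d., centred, independent of the filtration carrying $X$, and have finite moments of all orders. The weight $g$ is Lipschitz on $\mathbb R$, vanishes outside $(0,1)$, and is scaled so that $\int g^2=1$.

The pre-averaged statistic is

$$
\mathcal T^{n,Pre}(p,l)=T(y;n/p,l),\qquad y_i=\Big(\sum_{j=1}^pg(j/p)\,\Delta^n_{(i-1)p+j}Z\Big)^2.
$$

This is the statistic of LLZ, with the blocks started at the first pre-averaged return. As in their application, we hold $l=l_n$ fixed and vary $p$. For a fixed $\lambda>1$, let

$$
M_n^{Pre}=\max_{p_n\le p\le\lambda p_n}\mathcal T^{n,Pre}(p,l),\qquad m=n/p_n.
$$

**Assumption 2.** For some $\vartheta>0$, we have $p_n\ge n^{1/2+\vartheta}$ and $n^\vartheta\le l\le mn^{-\vartheta}$.

This covers the orders $p_n\asymp n^{0.55}$ and $l\asymp n^{0.17}$ used by LLZ. The weight enters the result through

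$$
\psi_x(u)=\sqrt x\int g(z)g(xz+u)\,dz,\qquad \Psi(x)=x^{-1/2}\int\psi_x(u)^2du,\qquad w(u)=\sum_{j\in\mathbb Z}\psi_1(u+j)^2.
$$

The function $w$ is even, Lipschitz and $1$-periodic. It satisfies $w(0)=1$, and $0\le w\le1$ by Bessel's inequality. Put $w_1=\int_0^1w=\Psi(1)$ and $w_2=\int_0^1w^2$, so that $w_1^2\le w_2\le1$. Define

$$
(v_1,v_2,v_3)=
\begin{cases}
\big(\tfrac23(w_2-w_1^2),\ \tfrac13w_2,\ 1-w_2\big),& l^2\le m,\\[2pt]
\big(\tfrac13w_1^2,\ w_2-w_1^2,\ 1-w_2\big),& l^2>m.
\end{cases}
$$

With $(m_1,m_2,m_3)=(\min(l,m/l),\max(l,m/l),m)$, let

$$
c_n=\max\Big\{\sum_{i=1}^3\sqrt{v_i}\,x_i:\ \sum_{i\le j}x_i^2\le2\log m_j\ \text{ for } j=1,2,3\Big\}. \tag{4}
$$

**Theorem 3.** *Let $X$ be as in (2), and suppose Assumptions 1 and 2 hold.*

1. *Let $V$ be the continuous centred stationary Gaussian process with covariance $\kappa(e^{-|t|})\Psi(e^{-|t|})^2$. On $\Omega^c$,*
$$
M_n^{Pre}-c_n\to^d\max_{0\le t\le\log\lambda}V(t). \tag{5}
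$$

2. *Let $q^{Pre}_{n,\alpha}$ be the $(1-\alpha)$-quantile of $M_n^{Pre}$ for a standard Brownian motion observed without noise. Then*
$$
P(M_n^{Pre}>q^{Pre}_{n,\alpha}\mid\Omega^c)\to\alpha,\qquad P(M_n^{Pre}>q^{Pre}_{n,\alpha}\mid\Omega^v)\to1.
$$

The three levels in (4) correspond to three ways of losing alignment when $p$ changes by a small fraction $\delta$.

- At $\delta\approx1/m$, the pre-averaging windows fall out of step over the day.
- At $\delta\approx l/m$, the blocks fall out of step over the day.
- At $\delta\approx1/l$, the pre-averaging windows fall out of step within a single block.

As $\delta$ passes these scales, the correlation between the two statistics drops successively by $v_3$, $v_2$ and $v_1$. Only the share $\frac23w_1^2$ of the variance depends smoothly on $p$, and this share generates $V$.

## 3. Numerical example

Let $g(x)$ be proportional to $\min(x,1-x)$ on $[0,1]$, as in Jacod et al. (2009). Then

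$$
w(u)=1-12u^2+12u^3+36u^4-72u^5+40u^6,\qquad 0\le u\le\tfrac12.
$$

Integration gives $w_1=151/280$ and $w_2\approx0.3851$. Hence a share $v=1-\frac23w_1^2\approx0.806$ of the null variance depends on the position of the grids.

Write $l=m^s$, and put

$$
s_-=\frac{2(w_2-w_1^2)}{3v}\approx0.078,\qquad s_+=1-\frac{w_1^2}{3v}\approx0.880.
$$

The second constraint in (4) is slack for this weight. The first is slack for $s_-<s<s_+$ and binds otherwise. Therefore

$$
c_n=\begin{cases}
\sqrt{\tfrac43(w_2-w_1^2)\log l}+\sqrt{2(1-\tfrac23w_2)\log(m/l)},& s<s_-,\\[3pt]
\sqrt{2v\log m},& s_-\le s\le s_+,\\[3pt]
\sqrt{\tfrac23w_1^2\log(m/l)}+\sqrt{2(1-w_1^2)\log l},& s>s_+.
\end{cases}
$$

The orders used by LLZ give $s\to17/45$, which lies in the middle phase. There $c_n/\sqrt{\log n}$ tends to about $0.85$, however close $\lambda$ is to one.

## 4. Conclusion

We have found the null law of the heteroscedasticity test after a search over its window. Without noise, the most significant window is $n^{1/2+o_p(1)}$, and its location and the attained value have independent Laplace and Gumbel limits. With noise, the search over the pre-averaging window is governed by a three-level hierarchy. In all cases the search can be calibrated by simulating a Brownian motion.

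The results are asymptotic, and we report no simulation study. We have not treated jumps and noise together, a joint search over $p$ and $l$, or the regime $p\asymp\sqrt n$.

## Appendix

We take $\vartheta=1/200$ for Theorems 1 and 2, and $\vartheta$ as in Assumption 2 for Theorem 3. The letters $C,c$ denote positive constants. All bounds hold for large $n$, uniformly in the windows concerned. Put $\varrho_n=\log L/\sqrt L$.

For a family of polynomially many variables, $F\prec r$ means that $\max|F|/r=O_p(n^\iota)$ for every $\iota>0$. This holds whenever $\|F\|_q\le C_qr$ for all $q$.

Let $(\eta_i)$ and $(\eta_j')$ each be a sequence of centred functions of the Brownian increments and the noise in successive disjoint time intervals. Suppose that $c_{ij}=0$ unless the interval of $\eta_i$ precedes that of $\eta'_j$. Applying the Burkholder and Minkowski inequalities in $j$ and then in $i$ gives, for $q\ge2$,

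$$
\Big\|\sum_{i,j}c_{ij}\eta_i\eta_j'\Big\|_q\le C_q\max_i\|\eta_i\|_q\max_j\|\eta_j'\|_q\Big(\sum_{i,j}c_{ij}^2\Big)^{1/2}. \tag{A.1}
$$

A *reference model* is (2) with $b=0$ and $\sigma$ a nonrandom constant. Let $\tilde B=(X-X_0)/\sigma_0$.

**Lemma 1.** *(i) If events determined by $(\sigma_0,\tilde B,\epsilon)$ have vanishing probability in every reference model, they have vanishing probability on $\Omega^c$.*

*(ii) Suppose that $\Phi_n(B)\to^d\Phi$, and that $\Phi_n(B+f)-\Phi_n(B)\to^p0$ for every continuous piecewise linear $f$ with $f(0)=0$. Then $\Phi_n(\tilde B)\to^d\Phi$ on $\Omega^c$.*

**Proof.** On $\Omega^c$ we have $\tilde B=B+\int_0^\cdot b_s\,ds/\sigma_0$. By localization and Girsanov's theorem, the conditional law of $(\sigma_0,\tilde B,\epsilon)$ is absolutely continuous with respect to the product of the law of $\sigma_0$, Wiener measure and the law of $\epsilon$. This gives (i).

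For (ii), let $\phi$ be bounded and continuous. The Cameron–Martin formula gives $E[\Lambda\,\phi(\Phi_n(B))]\to E\Lambda\,E\phi(\Phi)$ for $\Lambda=\exp(\int f'dB-\frac12\int f'^2)$. These exponentials span a dense subspace of $L^1$ of Wiener space (Revuz and Yor, 1999, Lemma V.3.1). The convergence therefore extends to the density of $\tilde B$. $\Box$

Let $H=\lceil n^{\vartheta/2}\rceil$. We call a family $(F_u)$ of at most $n^2$ centred variables *local* if $F_u=\sum_{s=0}^HF_u^{(s)}$, where the vectors $F^{(1)},\dots,F^{(H)}$ are independent and centred and, for all $q$,

$$
\|F_u^{(s)}\|_q\le C_qH^{-1/2}\quad(s\ge1),\qquad \|F_u^{(0)}\|_q\le C_qn^{-\vartheta/4}.
$$

The next lemma combines the smooth maximum method of Chatterjee (2005) and Chernozhukov, Chetverikov and Kato (2013) with Slepian's inequality.

**Lemma 2.** *Let $(F_u)$ be local, and let $(G_u)$ be a centred Gaussian vector whose covariances differ from those of $F$ by at most $\Delta$. For all constants $\mu_u$ and $x$,*

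$$
P\big(\max_u(F_u+\mu_u)\le x\big)\le P\big(\max_u(G_u+\mu_u)\le x+C\sqrt{\Delta L}+n^{-c}\big)+n^{-c}.
$$

*The same holds with $F$ and $G$ exchanged.*

**Proof.** We may discard $F^{(0)}$, since $\max_u|F_u^{(0)}|\le n^{-\vartheta/5}$ with probability $1-O(1/n)$.

Let $\gamma=n^{\vartheta/24}$ and $S(z)=\gamma^{-1}\log\sum_ue^{\gamma(z_u+\mu_u)}$. This is within $2\gamma^{-1}\log n$ of $\max_u(z_u+\mu_u)$. For a fixed smooth step function $\chi$, the absolute third partial derivatives of $\chi(\gamma(S(z)-x))$ sum to at most $C\gamma^3$. Replace $F^{(1)},\dots,F^{(H)}$, one at a time, by independent Gaussian vectors with the same covariances. By Taylor's formula, the expectation of this function changes in total by at most

$$
C_q\gamma^3H\,(n^{2/q}H^{-1/2})^3\le n^{-c}
$$

for large $q$. This proves the claim for the Gaussian vector $G'$ with the covariances of $\sum_{s\ge1}F^{(s)}$.

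The covariances of $G'$ and $G$ differ by at most $\Delta'=\Delta+Cn^{-\vartheta/4}$. Take independent standard normals $N_0,N_u$. Choose $d_u\in[0,2\Delta']$ so that $G_u'+\sqrt{\Delta'}N_0$ and $G_u+\sqrt{d_u}N_u$ have equal variances. The first vector has the larger covariances, so by Slepian's inequality its shifted maximum is stochastically smaller. All the added terms are $O(\sqrt{\Delta'L})$ with probability $1-O(1/n)$. Exchanging $G$ and $G'$ completes the proof. $\Box$

The variational formula in the next lemma is the ground state of Derrida's model; see Capocaccia, Cassandro and Picco (1987). The moment argument on the tree is the standard one, as presented by Kistler (2015).

**Lemma 3.** *Let $(R_k)_{k\in I}$ be a local family indexed by an interval of at most $n$ integers. Let $d\le3$, let $v_1,\dots,v_d\in[0,1]$, and let $\tau_1\ge\dots\ge\tau_d\ge1$ satisfy $\Theta_j:=\log(|I|/\tau_j)\ge cL$. Suppose that*

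$$
\operatorname{Cov}(R_k,R_{k'})=\sum_{j=1}^dv_j\mathbf 1\{|k-k'|<\tau_j\}+O(L^{-2})
$$

*whenever $|k-k'|\notin\bigcup_j[\tau_jL^{-2},\tau_jL^2]$. Put*

$$
\mathcal E(\Theta)=\max\Big\{\sum_i\sqrt{v_i}\,x_i:\ \sum_{i\le j}x_i^2\le2\Theta_j\text{ for all }j\Big\}.
$$

*Then for every $A>0$ we have $P(|\max_IR_k-\mathcal E(\Theta)|>C_A\varrho_n)\le L^{-A}$.*

**Proof.** The function $\mathcal E$ is increasing and homogeneous of degree $1/2$. Changing each $\Theta_j$ by $O(\log L)$ therefore changes it by $O(\varrho_n)$.

*Reduction to a tree.* Translate $I$ so that it starts at zero, and write integers in base $\beta=\lceil L^2\rceil$. Put $e_0=\lfloor\log_\beta|I|\rfloor$ and $e_j=\lfloor\log_\beta\tau_j\rfloor$. Divide the integers in $[0,\beta^{e_0+1})$ into classes according to their digits at position $e_0$ and at positions $e_j-2,\dots,e_j+2$ for $1\le j\le d$. There are at most $\beta^{16}$ classes. The class in which all these digits vanish is contained in $I$.

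Let $k\ne k'$ be in one class, and let $e$ be the highest position at which they differ. For each $j\ge1$ there are two possibilities.

- If $e<e_j-2$, then $|k-k'|<\beta^{e_j-2}<\tau_jL^{-2}$.
- If $e>e_j+2$, the digits at position $e_j+2$ agree, so $|k-k'|>\beta^{e_j+3}-\beta^{e_j+2}>\tau_jL^2$.

Within a class, the covariances of $R$ therefore equal, up to $O(L^{-2})$, those of

$$
\Gamma_k=\sum_{j=1}^d\sqrt{v_j}\,N_{j,\lfloor k/\beta^{e_j}\rfloor},
$$

where the $N_{j,i}$ are independent standard normals. These variables sit on a tree whose branching number is constant within each level. It has $K_j$ nodes at depth $j$, with $\log K_j=\Theta_j+O(\log L)$.

*Upper bound.* Let $t=C'\log L$. The sum of the squared variables along a path to depth $j$ has a $\chi_j^2$ law. The probability that some such sum exceeds $2(\Theta_j+t)$ is at most $L^Ce^{-t}$. Outside this event, $\max\Gamma\le\mathcal E(\Theta+t)$.

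*Lower bound.* Let $x\ge0$ attain $\mathcal E(\Theta-t)$. Let $\mathcal N_j$ count the paths to depth $j$ whose $i$th variable is at least $x_i$ for all $i\le j$. The normal tail bound gives $E\mathcal N_j\ge L^{-C}e^t$. Sorting pairs of paths by their last common node gives

$$
\operatorname{Var}\mathcal N_d\le(E\mathcal N_d)^2\sum_{j=1}^d(E\mathcal N_j)^{-1}.
$$

So $\max\Gamma\ge\mathcal E(\Theta-t)$ with probability at least $1-3L^Ce^{-t}$.

Now take $C'$ large and apply Lemma 2 with $\Delta=O(L^{-2})$. Use all classes for the upper bound, and the class contained in $I$ for the lower bound. $\Box$

### Proof of Theorem 1

Part 1 follows from part 2. In Steps 1–5 we work in a reference model with $\sigma=1$.

*Step 1: expansion.* In (1), write $y_i=1+\sqrt2\,\eta_i$ and $\hat y=1+\sqrt2\,z$. Let $S_j$ be the block sums of the $\eta_i$, and let $r=\lfloor\nu/k\rfloor$. Expanding the squares gives

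$$
\hat y^2\,T(y;\nu,k)=\frac1{\sqrt{2\nu k}}\sum_{j\le r}(S_j^2-k)+\sqrt{\frac k{2\nu}}\Big\{rkz^2-2z\sum_{j\le r}S_j+r(1-\hat y^2)\Big\}. \tag{A.2}
$$

At present $\nu=n$ and $\eta_i=\xi_i:=(n(\Delta_i^nB)^2-1)/\sqrt2$. Denote the first term on the right by $T_k$. Let $A_k(i,j)$ indicate that $i$ and $j$ lie in the same complete block, and put

$$
Q_k=\sqrt{\frac2{nk}}\sum_{i<j}A_k(i,j)\xi_i\xi_j,\qquad
\bar Q_k=\sqrt{\frac2{nk}}\sum_{i<j}\Big(1-\frac{j-i}k\Big)_+\xi_i\xi_j.
$$

By Kolmogorov's inequality, the partial sums of $\xi_i$ and of $\xi_i^2-1$ are uniformly $O_p(\sqrt n)$. Hence $\hat y=1+O_p(n^{-1/2})$ and, uniformly in $1\le k\le n$,

$$
\hat y^2\mathcal T^n(k)=T_k+O_p\big(k^{-1/2}+(k/n)^{1/2}\big),\qquad T_k=Q_k+O_p(k^{-1/2}). \tag{A.3}
$$

Also $Q_k\prec1$ by (A.1).

For $k\le2n^{1-\vartheta}$, the variables $Q_k$, $\bar Q_k$ and their differences form local families. To see this, cut $[0,1]$ into $H$ equal intervals, and let $F^{(s)}$ collect the products supported in the $s$th interval. There are $O(nk/H)$ such products, and $O(Hk^2)$ products are left over. The required bounds follow from (A.1).

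*Step 2: covariances.* Let $n^\vartheta/2\le k\le k'\le2n^{1-\vartheta}$, $x=k/k'$ and $\delta=1-x$. At lag $i$, the weights in the sums defining $Q_k$ and $\bar Q_k$ both add up to $(n+O(k))(1-i/k)_+$. It follows that $\operatorname{Cov}(\bar Q_k,\bar Q_{k'})$, $\operatorname{Cov}(Q_k,\bar Q_{k'})$ and $\operatorname{Cov}(\bar Q_k,Q_{k'})$ all equal

$$
2\sqrt x\int_0^1(1-u)(1-xu)\,du+O(n^{-\vartheta})=\kappa(x)+O(n^{-\vartheta}). \tag{A.4}
$$

Write $\{u\}$ for the fractional part, and put

$$
h(u)=\{u\}^2+(1-\{u\})^2,\qquad \bar h(u)=\int_0^1h(tu)\,dt.
$$

The function $h$ is Lipschitz and periodic, with mean $2/3$ and $h(0)=1$. Thus

$$
\bar h(u)=1+O(u),\qquad \bar h(u)=\tfrac23+O(1/u). \tag{A.5}
$$

Call the intersections of $k$-blocks with $k'$-blocks *pieces*. Measured in units of $k'$, the block $(jk,(j+1)k]$ starts at $j-j\delta$ and has length $1-\delta$. The next integer is at distance $\{j\delta\}$ from its start. The pieces $\mathcal P$ of this block therefore satisfy

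$$
\sum|\mathcal P|^2=k^2\big(h(j\delta)+O(\delta)\big). \tag{A.6}
$$

The covariance of $Q_k$ and $Q_{k'}$ is $2/(n\sqrt{kk'})$ times the number of pairs sharing a piece. By (A.6) it equals $\bar h(n\delta/k)+O(\delta+n^{-\vartheta})$. For $R_k=Q_k-\bar Q_k$ we obtain

$$
\operatorname{Cov}(R_k,R_{k'})=\bar h\Big(\frac{n(k'-k)}{kk'}\Big)-\frac23+O(\delta+n^{-\vartheta}). \tag{A.7}
$$

*Step 3: the boundary part.* Consider the groups $I=\{k:s\le L^2\log k<s+1\}$, $s\in\mathbb N$, that meet $[n^\vartheta,n^{1-\vartheta}]$. There are $O(L^3)$ of them. If $K=\min I$, then $|I|\asymp K/L^2$, and $\delta=O(L^{-2})$ within $I$.

By (A.5) and (A.7), Lemma 3 applies with $d=1$, $v_1=1/3$ and $\tau_1=\max(1,K^2/n)$. With $t_k=\log(k/\sqrt n)$, we have $\Theta_1=L-|t_k|+O(\log L)$ for every $k\in I$.

Within a group, $\bar Q_k-\bar Q_{k'}$ has variance $O(L^{-2})$ by (A.4). Lemma 2 with $G=0$ shows that all such differences are $O(L^{-1/2})$ with probability tending to one. Take $A=4$ in Lemma 3. Then, with probability tending to one and simultaneously for all groups,

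$$
\max_{k\in I}Q_k=\max_{k\in I}\Big\{\bar Q_k+\sqrt{\tfrac23(L-|t_k|)}\Big\}+O(\varrho_n). \tag{A.8}
$$

*Step 4: the smooth part.* The covariance of $U$ is

$$
\tfrac32e^{-|t|/2}-\tfrac12e^{-3|t|/2}=1-\tfrac38t^2+O(|t|^3).
$$

Its second derivative is Lipschitz, so $U$ has $C^1$ paths, and $EU'(0)^2=3/4$. Put

$$
D=\frac{2\sqrt L}a,\qquad u(x)=a+\frac{x-\log(\pi a/\sqrt3)}a.
$$

By Rice's formula, the mean number of upcrossings of $u(x)$ in an interval of length $D$ is

$$
D\,\frac{\sqrt3}{4\pi}\,e^{-u(x)^2/2}=\tfrac12e^{-x}e^{-(u(x)-a)^2/2}. \tag{A.9}
$$

This is at most $\frac12e^{-x}$ and converges to it.

We use the following result of Leadbetter, Lindgren and Rootzén (1983, Chapters 8 and 9). For a stationary Gaussian process with finite second spectral moment and covariance $o(1/\log t)$, high upcrossings are asymptotically Poisson, and maxima over disjoint long intervals are asymptotically independent. For disjoint bounded intervals $J_1,\dots,J_q$ this gives

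$$
P\Big(\sup_{y\in J_i}U(Dy)\le u(x_i)\text{ for all }i\Big)\to\exp\Big(-\tfrac12\sum_i|J_i|e^{-x_i}\Big). \tag{A.10}
$$

Fix $y_0$. Let $\mathcal K^-$ be the union of the groups with $t_{\min I}\le Dy_0$, and $\mathcal K^+$ the union of the others. Put

$$
M^\pm=u^{-1}\Big(\sqrt{3/2}\max_{k\in\mathcal K^\pm}Q_k-\sqrt L\Big).
$$

The error in (A.8) is negligible here, because $a\varrho_n\to0$. In the joint distribution function of $(M^-,M^+)$, Lemma 2 and (A.4) allow us to replace $\sqrt{3/2}\,\bar Q_k$ by $U(t_k)$. We may also let $t$ vary continuously, since the $t_k$ have spacing $O(n^{-\vartheta})$ and $\sup_{|t|\le L}|U'(t)|=O_p(L)$.

It remains to maximize, on the two sides of $y_0+o(1)$,

$$
u^{-1}(U(Dy))-f_n(y),\qquad f_n(y)=a\big(\sqrt L-\sqrt{L-D|y|}\big).
$$

We have $f_n(y)\ge|y|$, and $f_n(y)\to|y|$ locally uniformly. By (A.9), the probability of exceeding a fixed level $x$ on $j\le|y|\le j+1$ is at most $Ce^{-x-j}$, so large $|y|$ can be neglected. On a bounded range, bracket $f_n$ by step functions and apply (A.10). With $F$ the distribution function of $\mathcal L$, this yields

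$$
P(M^-\le x_1,\ M^+\le x_2)\to\exp\big\{-F(y_0)e^{-x_1}-(1-F(y_0))e^{-x_2}\big\}. \tag{A.11}
$$

*Step 5: very short and very long windows.* Since $\operatorname{Var}Q_k\le1$, Lemma 2 and a union bound give

$$
\max_{k\le n^\vartheta}Q_k\le\sqrt{2\vartheta\log n}+O_p(1).
$$

For $k\ge n^{1-\vartheta}$ we use the coupling of Komlós, Major and Tusnády (1976). As $\xi_i$ has an exponential moment, there is a Brownian motion $W$ on a suitable space with

$$
\max_{i\le n}|\xi_1+\dots+\xi_i-\sqrt n\,W_{i/n}|=O_p(\log n).
$$

Put $\mu=n/k$ and $r=\lfloor\mu\rfloor\le n^\vartheta$. Uniformly in these $k$,

$$
\Big(\sum_jS_j^2/k\Big)^{1/2}=\chi_r(\mu)+o_p(1),\qquad \chi_r(\mu)^2:=\mu\sum_{j\le r}(W_{j/\mu}-W_{(j-1)/\mu})^2.
$$

Gaussian concentration gives $P(\chi_r(\mu)>\sqrt r+t)\le e^{-t^2/2}$. A union bound over all $r\ge1$ and the grid points $\mu=r+ir^{-5}$, $1\le i\le r^5$, shows that uniformly on these grids

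$$
\chi_r(\mu)\le\sqrt r+\sqrt{14\log r}+O_p(1).
$$

Moving $\mu$ up to the next grid point moves each $j/\mu$ by at most $r^{-6}$. Since $W$ is $\frac13$-Hölder, the same bound holds for all $\mu\in[r,r+1)$. Hence $T_k\le\sqrt{28\vartheta\log n}+O_p(1)$.

We have $28\vartheta<1/3$. By (A.3) and (A.11), neither of these two ranges contains $\hat k_n$, with probability tending to one.

*Step 6: proof of part 2.* Replacing $B$ by $B+f$, with $f$ as in Lemma 1, adds two terms to $\xi_i$. One is centred with $L^q$ norm $O(n^{-1/2})$, and the other is a constant of size $O(1/n)$. By (A.1) and its analogue for linear forms, $Q_k$ changes by $\prec n^{-1/2}$. Lemma 1 therefore transfers (A.3), (A.11) and Step 5 to $\Omega^c$.

So (A.11) holds on $\Omega^c$ for the maxima of $\mathcal T^n(k)$ over all windows below and above the dividing point. The limit is a pair of independent shifted Gumbel variables, and

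$$
P(M^+\le M^-\le x)\to F(y_0)\exp(-e^{-x}).
$$

The dividing point is at $t_k/D=y_0+o(1)$, and the limit is continuous in $y_0$. This proves (3).

*Step 7: proof of part 3.* The level follows because $M_n$ has the same continuous limit law on $\Omega^c$ and for Brownian motion. For the power, take $k=\lfloor\sqrt n\rfloor$. The Cauchy–Schwarz inequality and the consistency of realized volatility give, for $t\in[0,1]$,

$$
\frac kn\sum_j(\bar y_j-\hat y)^2\ge\Big(\frac kn\sum_{j\le tn/k}(\bar y_j-\hat y)\Big)^2\to^p\Big(\int_0^t\sigma_s^2ds-t\int_0^1\sigma_s^2ds\Big)^2.
$$

On $\Omega^v$ the limit is positive for some rational $t$. Thus $\mathcal T^n(k)$ grows at least like $\sqrt{nk}$, whereas $q_{n,\alpha}=O(\sqrt L)$. $\Box$

### Proof of Theorem 2

**(1)** On $\Omega^c$, Lévy's modulus of continuity gives $\max_i(\Delta_i^nX)^2=O(\log n/n)$ almost surely. For large $n$, the threshold therefore removes exactly the returns that contain a jump. Compared with the continuous case, $O_p(1)$ of the $y_i$ change, each by $O_p(\log n)$.

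In (A.2), $z$ changes by $O_p(\log n/n)$ and $\sum_jS_j$ by $O_p(\log n)$. So the second term changes by $\prec n^{-1/2}$. Since $S_j\prec\sqrt k$, the first term changes by at most

$$
O_p(\log n)\,\frac{\max_j|S_j|+\log n}{\sqrt{nk}}\prec n^{-1/2}.
$$

As $\mathcal T^n(k)\prec1$, the change in the factor $\hat y^2$ is negligible.

**(2)** By part 1, (A.11) holds for the thresholded statistic, and this implies the statements on $\Omega^c$. The power follows as in Step 7 from the consistency of truncated realized volatility (Mancini, 2009). $\Box$

### Proof of Theorem 3

For $0\le s\le n-p$, put

$$
\zeta_p(s)=\sqrt{\frac np}\int_0^1g\Big(\frac{nt-s}p\Big)dB_t,\qquad \xi_p(s)=\frac{\zeta_p(s)^2-1}{\sqrt2}.
$$

Let $A_l$ refer to the complete blocks in $\{1,\dots,\lfloor n/p\rfloor\}$. Define

$$
Q(p)=\sqrt{\frac{2p}{nl}}\sum_{i<j}A_l(i,j)\,\xi_p((i-1)p)\,\xi_p((j-1)p),
$$

$$
\bar Q(p)=\sqrt{\frac{2p}{nl}}\,\frac1{p^2}\iint_{s\ge0,\ s+p\le t\le n-p}\Big(1-\frac{t-s}{pl}\Big)_+\xi_p(s)\xi_p(t)\,ds\,dt.
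$$

**Lemma 4.** *Let $p_n\le p\le p'\le\lambda p_n$, $x=p/p'$, $\delta=1-x$ and $\nu=n/p$.*

*(i) The covariances of the pairs $(\bar Q(p),\bar Q(p'))$, $(Q(p),\bar Q(p'))$ and $(\bar Q(p),Q(p'))$ all equal $\kappa(x)\Psi(x)^2+O(n^{-\vartheta})$.*

*(ii) If $\delta\le CL^{-2}$, then, up to an error $O(L^{-2})$,*

$$
\operatorname{Cov}(Q(p),Q(p'))=\begin{cases}
1,&\nu\delta\le CL^{-2},\\
w_2\,\bar h(\nu\delta/l),&\nu\delta\ge cL^2\text{ and }l\delta\le CL^{-2},\\
w_1^2\,\bar h(\nu\delta/l),& l\delta\ge cL^2.
\end{cases}
$$

**Proof.** Let $\rho(u)=E[\zeta_p(s)\zeta_{p'}(s+u)]=\psi_x(-u/p')$. It is supported in $[-p',p]$, and $\int\rho^2=\sqrt{pp'}\,\Psi(x)$.

Suppose that $s+p\le t$ and $s'+p'\le t'$. Both pairs of windows are ordered in time, so $\rho(t'-s)\rho(s'-t)=0$. Wick's formula then reduces to

$$
E[\xi_p(s)\xi_p(t)\xi_{p'}(s')\xi_{p'}(t')]=\rho(s'-s)^2\rho(t'-t)^2. \tag{A.12}
$$

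(i) Integrating (A.12) gives

$$
E[\xi_p(s)\xi_p(t)\bar Q(p')]=\sqrt{\frac{2p'}{nl}}\,\frac p{p'}\,\Psi(x)^2\Big\{\Big(1-\frac{t-s}{p'l}\Big)_++O(1/l)\Big\},
$$

unless $s$ and $t$ are within $Cp_n$ of each other, or one of them is within $Cp_n$ of an end of $[0,n]$. In those cases the braces are replaced by $O(1)$, and such pairs carry a fraction $O(1/l)$ of the total weight. Summing against the weights of $Q(p)$ or $\bar Q(p)$, as in (A.4), gives the stated value. The third covariance follows by exchanging $p$ and $p'$.

(ii) Measure time in units of $p$, so that the two kinds of blocks have lengths $l$ and $l/(1-\delta)$. Define pieces as in Step 2. Since $g$ is Lipschitz,

$$
\sum_{i'\in\mathbb Z}\rho(i'p'-ip)^2=w(i\delta)+O(\delta).
$$

Among the pairs $i<j$ in $Q(p)$, discard those with $j-i\le C$, those with an index within $C$ of a boundary of either kind of block, and those among the last $Cl$ indices. This removes $O(\nu+l^2)$ pairs.

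For a remaining pair, sum (A.12) over the pairs in $Q(p')$. The result is $w(i\delta)w(j\delta)+O(\delta)$ if $i$ and $j$ share a piece, and zero otherwise. Therefore

$$
\operatorname{Cov}(Q(p),Q(p'))=\frac1{\nu l}\sum_{\mathcal P}\Big(\int_{\mathcal P}w(\delta t)\,dt\Big)^2+O(L^{-2}). \tag{A.13}
$$

If $l\delta\ge cL^2$, each integral equals $w_1|\mathcal P|+O(lL^{-2})$ by periodicity. The third case then follows from (A.6).

If $l\delta\le CL^{-2}$, then $w(\delta t)$ varies by $O(L^{-2})$ over a block. By (A.6), the right side of (A.13) is

$$
\int_0^1w(t\nu\delta)^2\,h(t\nu\delta/l)\,dt+O(L^{-2}).
$$

For $\nu\delta\le CL^{-2}$ the integrand is $1+O(L^{-2})$, which gives the first case. For $\nu\delta\ge cL^2$ the integral covers at least $cL^2-1$ periods of $w$. The factor $h$ varies by $O(1/l)$ over each period, so $w^2$ may be replaced by its mean $w_2$. This gives the second case. $\Box$

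**(1)** Work first in a reference model, and rescale the $y_i$ to have mean one. As $g(0)=g(1)=0$, the noise in the $i$th pre-averaged return is

$$
-\sum_{j=0}^{p-1}\Big\{g\Big(\frac{j+1}p\Big)-g\Big(\frac jp\Big)\Big\}\epsilon_{((i-1)p+j)/n}.
$$

These terms use disjoint noise variables. Their $L^q$ norms are $O(p^{-1/2})$ and their fourth cumulants are $O(p^{-3})$. The Brownian part has variance of order $p/n$. So for each $p$ the variables $\eta_i=(y_i-1)/\sqrt2$ are i.i.d. and centred, with

$$
E\eta_i^2=1+O(1/p),\qquad \|\eta_i-\xi_p((i-1)p)\|_q\le C_q\sqrt n/p\le C_qn^{-\vartheta}.
$$

Apply (A.2) with $\nu=n/p$ and $k=l$. We have $z\prec\nu^{-1/2}$, so its second term is $\prec l^{-1/2}+(l/\nu)^{1/2}$. The diagonal part of its first term is $\prec l^{-1/2}$, because $\nu\le p$. By (A.1), the off-diagonal part differs from $Q(p)$ by $\prec n^{-\vartheta}$, and $Q(p)\prec1$. Thus

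$$
\mathcal T^{n,Pre}(p,l)-Q(p)\prec n^{-\vartheta/2}. \tag{A.14}
$$

The variables $Q(p)$, $\bar Q(p)$ and their differences form local families, by the argument of Step 1. For $\bar Q(p)$, apply (A.1) with the fractional parts of $s/p$ and $t/p$ fixed, and then integrate over them.

Split $[p_n,\lambda p_n]$ into $\lceil L^2\rceil$ groups $I$ of length comparable to $p_n/L^2$, and put $\tau_j=p_n/m_j\ge1$. Within a group, $\delta\asymp|p-p'|/p_n$. Suppose that $|p-p'|$ avoids the intervals $[\tau_jL^{-2},\tau_jL^2]$. Lemma 4(ii) and (A.5) then give the following values of $\operatorname{Cov}(Q(p),Q(p'))$, up to $O(L^{-2})$.

| Distance between $p$ and $p'$ | $l^2\le m$ | $l^2>m$ |
|---|---|---|
| below $\tau_3$ | $1$ | $1$ |
| between $\tau_3$ and $\tau_2$ | $w_2$ | $w_2$ |
| between $\tau_2$ and $\tau_1$ | $\frac23w_2$ | $w_1^2$ |
| above $\tau_1$ | $\frac23w_1^2$ | $\frac23w_1^2$ |

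By Lemma 4(i), the covariances of $R(p)=Q(p)-\bar Q(p)$ are obtained by subtracting $\frac23w_1^2+O(L^{-2})$. So Lemma 3 applies with the $v_j$ of Section 2.3 and $\Theta_j=\log m_j+O(\log L)$. With probability tending to one, $\max_IR(p)=c_n+O(\varrho_n)$ for all groups. As in Step 3, $\bar Q$ varies by $O_p(L^{-1/2})$ within groups. Hence

$$
\max_pQ(p)=c_n+\max_p\bar Q(p)+o_p(1).
$$

The covariance of $V$ is locally Lipschitz, so $V$ has a continuous version. Lemma 2 with $G_p=V(\log(p/p_n))$ now gives

$$
\max_pQ(p)-c_n\to^d\max_{0\le t\le\log\lambda}V(t).
$$

Replacing $B$ by $B+f$ shifts each $\zeta_p(s)$ by a constant of size $O(\nu^{-1/2})$. As in Step 6, $Q(p)$ changes by $\prec\nu^{-1/2}$. Lemma 1 and (A.14) give (5) on $\Omega^c$.

**(2)** The maximum over a compact interval of a continuous Gaussian process with positive variance has no atoms (Ylvisaker, 1968). So (5) gives the level. For the power, repeat Step 7 with $p=p_n$. It uses only the consistency of pre-averaged realized volatility when $p_n^2/n\to\infty$ and $p_n/n\to0$ (LLZ, Lemma 1; see also Podolskij and Vetter, 2009). On $\Omega^v$ the statistic grows at least like $\sqrt{ml}$, whereas $q^{Pre}_{n,\alpha}=O(\sqrt L)$. $\Box$
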